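# Decoupling Periodic Systems: Rank Conditions and Undecidability

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study row-by-row decoupling with stability of stabilizable, right-invertible discrete-time periodic systems. The feedback period may be any multiple of the system period. Let ℓ be the length of the longest chain of delays that can be hidden from the output. We give finitely many rank inequalities that are necessary for decoupling with any period. For feedback periods of at least ℓ, they are sufficient if the feedback may also use the last ℓ − 1 output samples, and sufficient for static state feedback if the first ℓ − 1 Markov parameters vanish. None of these three bounds can be lowered in general. Without the assumption on the Markov parameters, the existence of a static decoupling feedback of some period is undecidable, even for time-invariant systems with a single chain longer than one. The results correct and extend a recent criterion of Kučera, which fails as stated.**

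## I. Introduction

A system is decoupled row by row when each external input acts on one output only. For time-invariant systems, the problem goes back to Morgan [1], and the square case was settled in [2]. When there are more inputs than outputs, delays hidden from the output can supply the zeros that the decoupled system needs. The essential orders [3] measure this need. In [4] they were compared with the lengths of the hidden chains. That comparison is decisive for the so-called shifted systems, but not for all systems [5]. Stability was considered in [6], and general procedures for constant feedback were presented in [7], [8], and [9].

For periodic systems, regular feedback was studied in [10]. The work closest to ours is Kučera's article [11]. Its Theorem 2 states a necessary and sufficient condition, in terms of lists of integers, for decoupling a nonsquare system by state feedback of the same period. Example 1 below shows that this condition is not necessary. Moreover, periodic gains can achieve more than constant ones [12], so it is natural to allow longer feedback periods.

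Our first contribution is a correct set of conditions, expressed by ranks and involving no unknown lists. They are necessary for all stabilizable, right-invertible systems and all periods. For sufficiently long periods they are exact when a few past outputs may be fed back. They are then also exact for static feedback when the system has enough input-output delay. This is a periodic counterpart, with stability, of the result on shifted systems. The use of past outputs reflects Morse's observation [13] that output injection removes the couplings into the hidden chains.

Our second contribution shows that the restriction on static feedback cannot be removed. Every polynomial recurrence can be built into the couplings of one chain, so that the decoupling periods correspond to the periodic solutions of the recurrence. Hence no rank conditions of the usual kind describe static decoupling with period three, and no algorithm decides it when the period is free. These negative results do not concern constant feedback.

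## II. Periodic Systems

We consider the real system

$$x(t+1)=A(t)x(t)+B(t)u(t),\qquad y(t)=C(t)x(t)+D(t)u(t) \tag{1}$$

of period $T_0$, with $m$ inputs, $p$ outputs, and state space $X(t)$. Its Markov parameters are $M_0(t)=D(t)$, $M_1(t)=C(t)B(t-1)$, and so on. The letter $T$ always denotes a positive multiple of $T_0$.

A trajectory is *at rest at $t$* if $x(t)=0$. It is then extended by zero to earlier times. A signal or trajectory is *decaying* if it tends to zero exponentially. The system is *stabilizable* if every state, at every time, starts a decaying trajectory. Equivalently, some state feedback of the same period makes it stable [14].

A signal that vanishes before $t$ can be cut into blocks of $T$ samples and regarded as a power series in the $T$-step delay $\lambda$. It decays exactly when the radius of convergence exceeds one. The system acts on these series through its rational $pT\times mT$ *lifted transfer function* $W_t(\lambda)$.

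The system is *right invertible* if $W_t$ has full row rank. This does not depend on $t$ or $T$, and is equivalent to full row rank of the cyclic transfer function [14]. A square right-invertible system is called *nonsingular*. This means that no nonzero input produces zero output from rest. We call (1) *admissible* if it is stabilizable and right invertible.

## III. Output Spaces

We use the following spaces.

- $Y(t)$ consists of the decaying $\mathbb R^p$-valued signals that vanish before $t$. Its subspace $Y_i(t)$ consists of those supported in component $i$.
- $\Lambda(t)$ consists of the outputs of decaying trajectories at rest at $t$, and $\Lambda_i(t):=\Lambda(t)\cap Y_i(t)$.
- $V(t)$ consists of the states at time $t$ that start a decaying trajectory with zero output.

They are unchanged by regular state feedback, and $\Lambda(t+1)\subset\Lambda(t)$.

For a stabilizable system, assign to each state the output of a decaying trajectory that starts there. This defines a linear map

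$$\pi(t):X(t)\to Y(t)/\Lambda(t)$$

with kernel $V(t)$. Every representative of $\pi(t)x$ is the output of a decaying trajectory from $x$.

*Lemma 1:* Let (1) be admissible. There is a nonzero polynomial $q(\lambda)$, with all roots in $|\lambda|\le1$, such that $qY(t)\subset\Lambda(t)$ for all $t$. Furthermore, $\pi(t)$ is onto.

*Proof:* Stabilize the system. A nonzero maximal minor of $W_t$ is the product of such a polynomial $q$ and a function having neither poles nor zeros in the closed unit disc. The adjugate formula gives $qY(t)\subset\Lambda(t)$. The product of these polynomials over one period serves for all $t$.

Let $y\in Y(t)$ and $j=\deg q$. The series $y$ converges near the roots of $q$, so division with remainder gives a polynomial vector $r$ of degree less than $j$ with $\lambda^jy+r\in qY(t)$. Then $y+\lambda^{-j}r$ belongs to $\Lambda(t-jT)$ and agrees with $y$ from time $t$ on. The state of the corresponding trajectory at time $t$ is mapped by $\pi(t)$ to the class of $y$. □

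Deleting the word "decaying" from the definitions gives the *unrestricted* spaces. For these, Lemma 1 holds without stabilizability, by the same proof with $q$ a power of $\lambda$.

For an admissible system and a list $\eta=(\eta_1,\dots,\eta_p)$ of nonnegative integers, define

$$\delta(t):=\dim Y(t)/\Lambda(t),\qquad \varphi_i(t):=\dim Y_i(t)/\Lambda_i(t),$$

$$\rho(t,\eta):=\dim\Big[\Lambda(t)+\sum_i\Lambda_i(t-\eta_i)\Big]\Big/\Lambda(t).$$

Thus $\delta$ counts the infinite and unstable zeros, and the $\varphi_i$ are periodic versions of the essential orders, with unstable zeros included.

These numbers are ranks of finite matrices. Let $V_i(t)$ be the space $V(t)$ of the system with output $i$ deleted. Then $\delta(t)=\operatorname{codim}V(t)$ and $\varphi_i(t)=\dim V_i(t)/V(t)$. For $\rho$, the class of an output modulo $\Lambda(t)$ is described by its samples before $t$ and by $x(t)$ modulo $V(t)$.

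## IV. Chains of Pure Delays

Choose a $T_0$-periodic $F_0(t)$ on $V(t)$ such that $C+DF_0$ vanishes on $V(t)$ and $A_0:=A+BF_0$ maps $V(t)$ into $V(t+1)$. Put

$$U(t):=\{u\mid D(t)u=0,\ B(t)u\in V(t+1)\}.$$

The zero-output trajectories that stay in $V$ are those of the *hidden system*

$$h(t+1)=A_0(t)h(t)+B(t)u_0(t),\qquad h(t)\in V(t),\quad u_0(t)\in U(t). \tag{2}$$

Let $Z(b,t)$ be the space of states of (2) reachable at time $t$ from $h(b)=0$, and set

$$\sigma(t,k):=\dim Z(t-k,t).$$

Let $\ell$ be the least positive integer such that $\sigma(t,k)=\sigma(t,\ell)$ for all $t$ and all $k\ge\ell$. Write $Z(t):=Z(t-\ell,t)$.

We need a periodic form of the Brunovský decomposition. A *chain* $j$ has a starting time $b_j$, a length $l_j\le\ell$, and linear functionals $c_j(t)$ on $V(t)$ for $b_j<t\le b_j+l_j$. It is *active* at these times.

*Lemma 2:* One can choose $F_0$ and a $T_0$-periodic family of chains with the following properties.

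(i) Exactly $\sigma(t,k)$ chains active at $t$ satisfy $b_j\ge t-k$.

(ii) If $j$ is active at $t$ and $t+1$, then $c_j(t+1)h(t+1)=c_j(t)h(t)$ along (2).

(iii) For the chains starting at $b$, we have $c_j(b+1)A_0(b)=0$, and the functionals $c_j(b+1)B(b)$ are linearly independent on $U(b)$.

(iv) $A_0$ is stable.

*Proof:* Let $\Phi_0$ be the transition matrix of $A_0$. Fix $b$, and for $t>b$ put

$$K_t:=\{u\in U(b)\mid \Phi_0(t,b+1)B(b)u\in Z(b+1,t)\}.$$

These spaces increase with $t$ and equal $U(b)$ for $t>b+\ell$. Also $U(b)/K_t\cong Z(b,t)/Z(b+1,t)$.

Choose a basis of the annihilator $K_{b+1}^\perp$ that contains a basis of each $K_t^\perp$. For each basis element, let $b+l$ be the last $t$ for which it lies in $K_t^\perp$. The element can be written as $c\,\Phi_0(b+l,b+1)B(b)$, where $c$ is a functional on $V(b+l)$ vanishing on $Z(b+1,b+l)$. Define a chain of length $l$ by $c_j(t):=c\,\Phi_0(b+l,t)$.

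Then (ii) holds. The chains that start at $b$ and are active at $t$ give a basis of the dual of $Z(b,t)/Z(b+1,t)$. This proves (i) and shows that the active functionals form a basis of the dual of $Z(t)$.

The independence in (iii) holds by construction. It allows us to obtain $c_j(b+1)A_0(b)=0$ by adding to $F_0(b)$ a map into $U(b)$. This does not affect (ii).

Free motions in $Z$ now vanish after $\ell$ steps. The system induced on $V/Z$ has no input. It is stable because every state of $V$ starts a decaying trajectory of (2). This proves (iv). □

## V. Problem Formulation

We use $T$-periodic control laws

$$u(t)=F(t)x(t)+\sum_{j=1}^{L}H_j(t)y(t-j)+G(t)v(t),\qquad v(t)\in\mathbb R^p. \tag{3}$$

We call $L$ the *memory* of the law. Static state feedback is the case $L=0$.

*The Decoupling Problem:* Given an admissible system (1), find a law (3) for which the closed-loop system is stable and nonsingular, and $v_j$ does not influence $y_i$ for $j\ne i$. □

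The problem of [11] is the case $L=0$, $T=T_0$. Nonsingularity is understood as in the proof of [11, Theorem 1], that is, as nonsingularity of the cyclic transfer function.

The stored outputs can be appended to the state. This preserves admissibility and the numbers $\delta,\varphi_i,\rho,\sigma,\ell$, and turns (3) into static feedback.

Primes will denote the spaces of a decoupled closed-loop system. Each of its channels is injective, so $\Lambda_i'(t+1)$ has codimension one in $\Lambda'_i(t)$. Hence $\kappa_i:=\dim Y_i(t)/\Lambda'_i(t)$ does not depend on $t$. Decoupling and Lemma 1 give

$$\Lambda'(t)=\bigoplus_i\Lambda_i'(t),\qquad \operatorname{codim}V'(t)=\sum_i\kappa_i. \tag{4}$$

If stability is not required, the same statements hold for the unrestricted spaces.

## VI. Solvability Conditions

We shall use Rado's theorem [15] in its defect form. Given $N$ subspaces, one can select one vector from each, with total rank at least $N-e$, if and only if every subfamily of $j$ subspaces has a sum of dimension at least $j-e$.

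We also use the following genericity principle. Suppose finitely many matrices depend polynomially on real parameters. If lower bounds on their ranks can be met separately, then they can be met simultaneously.

*Theorem 1:* Let (1) be admissible. Consider the following conditions for $t=0,\dots,T_0-1$:

$$\sum_{i=1}^p\max_s\varphi_i(s)\le\delta(t)+\sigma(t,\ell), \tag{5}$$

$$\operatorname{sum}\eta\le\rho(t,\eta)+\sigma(t,\max\eta)\quad\text{for all lists }\eta\text{ with }\max\eta<\ell. \tag{6}$$

(a) If the Decoupling Problem has a solution of any period and any memory, then (5) and (6) hold.

(b) If (5) and (6) hold, then for every multiple $T\ge\ell$ of $T_0$ there is a solution of period $T$ and memory $\ell-1$.

(c) Suppose that $M_j(t)=0$ for all $t$ and all $j<\ell-1$. Then, for every multiple $T\ge\ell$ of $T_0$, a static solution of period $T$ exists if and only if (5) and (6) hold.

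*Proof:* To prove the necessity (a), take a solution and append its memory to the state.

Consider external inputs with $v_i$ supported on $[t-\eta_i,t)$. They form a space of dimension $\operatorname{sum}\eta$. Their outputs span at most $\rho(t,\eta)$ dimensions modulo $\Lambda(t)$. If such an output lies in $\Lambda(t)$, then it vanishes before $t$ and $x(t)\in V(t)$. Hence $x(t)\in Z(t-\max\eta,t)$. If also $x(t)=0$, the whole output vanishes, so $v=0$. This proves (6).

For (5), let $E(t):=\Lambda(t)/\Lambda'(t)$. By Lemma 1, $E(t)\cong V(t)/V'(t)$. There is therefore a surjection

$$Q(t):E(t)\to V(t)/(V'(t)+Z(t)).$$

Each $x\in V'(t)$ has a zero-output successor in $V'(t+1)$, and this successor is congruent to $A_0x$ modulo $Z(t+1)$. So $A_0$ induces stable dynamics $\bar A_0$ on $V/(V'+Z)$.

Let $J:E(t+1)\to E(t)$ be induced by inclusion. By Lemma 1, any $y\in\Lambda(t+1)$ is the output of a decaying closed-loop trajectory on $[t,\infty)$. Its states at $t$ and $t+1$ lie in $V$, and $y(t)=0$, so its first step obeys (2). Consequently,

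$$Q(t+1)=\bar A_0(t)\,Q(t)\,J.$$

Over $N$ periods this becomes $Q(t)=\Psi^NQ(t)\lambda^N$, where $\Psi$ is the monodromy matrix of $\bar A_0$. Multiplication by $\lambda$ on $E(t)$ is annihilated by the closed-loop polynomial $q$ of Lemma 1. Its powers thus grow at most polynomially, whereas $\Psi^N$ decays exponentially. Therefore $Q(t)=0$, that is,

$$V(t)=V'(t)+Z(t). \tag{7}$$

It follows that $\sum_i\kappa_i-\delta(t)=\dim E(t)\le\sigma(t,\ell)$. Since $\Lambda_i'(s)\subset\Lambda_i(s)$, we have $\kappa_i\ge\varphi_i(s)$ for all $s$. This proves (5).

We prove the sufficiency (b) in five steps. All choices are made $T$-periodically.

*Step 1: The target output spaces.* Put $\kappa_i:=\max_s\varphi_i(s)$, and let the maximum be attained at $t_i$. We choose signals $y_{i,s}\in\Lambda_i(s)$, with $y_{i,s+T}=\lambda y_{i,s}$, that have two properties.

(P1) The $y_{i,s}$ with $t_i-T\le s<t_i$ form a basis of $\Lambda_i(t_i-T)/\Lambda_i(t_i)$.

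(P2) For every $t$ and $k<\ell$, the $pk$ signals $y_{i,s}$ with $t-k\le s<t$ have rank at least $pk-\sigma(t,k)$ modulo $\Lambda(t)$.

Both properties depend only on the classes of the $y_{i,s}$ in the finite-dimensional spaces $\Lambda_i(s)/\Lambda_i(s+T)$. By genericity, it suffices to meet each requirement separately.

For (P1), note that

$$\dim\Lambda_i(s)/\Lambda_i(t_i)=t_i-s+\kappa_i-\varphi_i(s)\ge t_i-s,$$

with equality at $s=t_i-T$. The signals can thus be chosen successively for $s=t_i-1,t_i-2,\dots$

For (P2), the $pk$ signals can be chosen independently because $k<T$. Take a subfamily of the spaces $(\Lambda_i(s)+\Lambda(t))/\Lambda(t)$. Let $\eta_i$ be the largest $t-s$ occurring in it with index $i$, or zero if there is none. The subfamily has at most $\operatorname{sum}\eta$ members, and its sum has dimension $\rho(t,\eta)$. So (6) and Rado's theorem give (P2).

Take $t'\ge t$ congruent to $t_i$ modulo $T$, and define

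$$\Gamma_i(t):=\operatorname{span}\{y_{i,s}\mid t\le s<t'\}+\Lambda_i(t'),\qquad \Gamma(t):=\bigoplus_i\Gamma_i(t).$$

By (P1), $\Gamma_i(t)$ is independent of $t'$ and has codimension $\kappa_i$ in $Y_i(t)$. Moreover, $\Gamma(t+1)\subset\Gamma(t)$ and $\lambda qY(t)\subset\Gamma(t)\subset\Lambda(t)$.

Put $\mathcal M(t):=Y(t)/\Gamma(t)$, and now let $E(t):=\Lambda(t)/\Gamma(t)$. For $b\le t$, let $J(b,t):\mathcal M(t)\to\mathcal M(b)$ be induced by inclusion. Its kernel on $E(t)$ is

$$E(b,t):=(\Lambda(t)\cap\Gamma(b))/\Gamma(t).$$

The signals in (P2) form a basis of $\Gamma(t-k)/\Gamma(t)$. Hence (P2) and (5) give

$$\dim E(t-k,t)\le\sigma(t,k)\quad(k<\ell),\qquad \dim E(t)\le\sigma(t,\ell). \tag{8}$$

*Step 2: A decoupled model.* Let $[y]_t\in\mathcal M(t)$ be the class of the signal whose only nonzero sample is $y$, at time $t$. Consider

$$\mu(t)=[y(t)]_t+J(t,t+1)\mu(t+1),\qquad \mu(t)\in\mathcal M(t). \tag{9}$$

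This relation splits into $p$ components. In component $i$, the map $(y_i(t),\mu_i(t+1))\mapsto\mu_i(t)$ is onto and has a one-dimensional kernel. Choose a right inverse and parametrize the kernel by $v_i(t)$. We obtain a scalar periodic system with state $\mu_i$, input $v_i$, and output $y_i$.

The tails of a finitely supported $y\in Y_i(t)$ define a finitely supported trajectory of this system with output $y$. Such signals span $Y_i(t)$ modulo $\lambda qY_i(t)$, so the system is stabilizable. Its outputs from rest include $\lambda qy$ for all such $y$, so it is nonsingular.

Stabilize each of the $p$ systems by regular feedback. Together they form a stable, nonsingular, decoupled *model*, whose trajectories satisfy (9).

*Step 3: Following the model.* By Lemma 1, there are linear maps $\iota(t):\mathcal M(t)\to X(t)$ such that $\pi\iota$ is the natural projection onto $Y(t)/\Lambda(t)$.

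Given $y(t)$ and $\mu(t+1)$, take a signal with first sample $y(t)$ whose tail represents $\mu(t+1)$. By (9) it represents $\mu(t)$. It is therefore the output of a decaying trajectory of (1) from $\iota\mu(t)$. The first input $u^*$ of that trajectory satisfies

$$C\iota\mu(t)+Du^*=y(t),\qquad \Delta(t):=A\iota\mu(t)+Bu^*-\iota\mu(t+1)\in V(t+1).$$

These conditions are linear, so we may take $u^*$ and $\Delta(t)$ linear in $(y(t),\mu(t+1))$.

Start the system and the model at rest. Put $h:=x-\iota\mu$, and apply $u=u^*+F_0h+u_0$ with $u_0(t)\in U(t)$. By induction, $h(t)\in V(t)$, the two outputs coincide, and

$$h(t+1)=A_0h(t)+Bu_0(t)+\Delta(t).$$

For each chain $j$, choose a functional $\gamma_j$ on $\mathcal M(b_j+1)$. By Lemma 2(iii), there is $u_0(b)$, linear in $(y(b),\mu(b+1))$, for which $c_j(b+1)h(b+1)=\gamma_j\mu(b+1)$ whenever $b_j=b$. Lemma 2(ii) then gives, for every chain active at $t$,

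$$c_j(t)h(t)=\gamma_j\mu(b_j+1)+\sum_{s=b_j+1}^{t-1}c_j(s+1)\Delta(s). \tag{10}$$

*Step 4: Recovering the model state.* We choose the $\gamma_j$ so that

$$x(t)=0\ \text{ and }\ y(t-1)=\dots=y(t-\ell+1)=0\quad\text{imply}\quad\mu(t)=0. \tag{11}$$

Under the premise of (11), $\iota\mu(t)=-h(t)\in V(t)$, so $\mu(t)\in E(t)$. By (9), $\mu(s)=J(s,t)\mu(t)$ for $t-\ell<s\le t$. Since $b_j\ge t-\ell$, equation (10) takes the form

$$\big(\gamma_jJ(b_j+1,t)+k_j(t)\big)\mu(t)=0, \tag{12}$$

where the functionals $k_j(t)$ on $E(t)$ do not depend on the $\gamma$'s. By genericity, it suffices to treat each $t$ separately and make zero the only solution of (12).

Because $T\ge\ell$, the $\gamma_j$ of the chains active at $t$ can be chosen independently. Number these chains so that $b_1\ge b_2\ge\cdots$. Choose a basis of $E(t)$ whose initial segments span $E(t-1,t),E(t-2,t),\dots$ By (8), there are at least as many active chains as basis vectors.

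If $b_j+1=t-k$, then Lemma 2(i) and (8) give $j>\sigma(t,k)\ge\dim E(t-k,t)$. For $j\le\dim E(t)$, the $j$th dual basis functional thus vanishes on $E(b_j+1,t)$. It therefore equals $\gamma_jJ(b_j+1,t)$ on $E(t)$ for some $\gamma_j$. After these $\gamma_j$ are multiplied by a large constant, (12) has only the zero solution. This proves (11).

*Step 5: The control law.* Append the last $\ell-1$ outputs to the state. By (11), along trajectories from rest, $\mu(t)$ is a periodic linear function of this extended state. The input of Step 3 is thus generated by a law (3) with $L=\ell-1$. The resulting closed loop has the input-output map of the model.

Its reachable subspaces are invariant. Free motions in them decay, because the model and $A_0$ are stable. The quotient of the extended system by these subspaces, with all $m$ inputs available, is stabilizable. Add a gain that stabilizes this quotient and vanishes on the reachable subspaces. The closed loop becomes stable and its input-output map is unchanged. This proves (b).

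To prove (c), assume (5) and (6). By the hypothesis on the Markov parameters, $y^\circ(t):=y(t+\ell-1)$ is a linear function of $x(t)$ and $u(t)$. The system with output $y^\circ$ is admissible. It has the same zero-output trajectories from rest, and hence the same $\ell$.

The law supplied by (b) for (1) is a solution of memory $2\ell-2$ for the new system. By (a) and (b), the new system has a solution of period $T$ and memory $\ell-1$. The samples stored by this solution are $y(t),\dots,y(t+\ell-2)$, and these are linear functions of $x(t)$. Substituting the functions gives static feedback with the same response from rest. After $\ell-1$ steps, each of its free motions is a free motion of the loop with memory, so it is stable. The converse is (a). □

When $\ell=1$, both (6) and the hypothesis of (c) are empty. Then (5) alone decides the problem of [11], and longer periods do not help. This includes all square admissible systems. Part (c) also covers every strictly proper admissible system with $\ell=2$.

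## VII. Systems With One Long Chain

We now turn to static feedback without the hypothesis of Theorem 1(c). We first describe a class of recurrences and a time-invariant system that realizes them.

For $a\in\mathbb R^d$, $d\ge2$, put

$$\psi_0(a):=a_1,\qquad\psi_1(a):=a_2,\qquad\psi_2(a):=1-a_1-a_2,$$

with indices taken modulo 3. A *test* is a triple $(\tau,f,g)$, where $\tau\in\{0,1,2\}$ is its *type* and $f,g$ are affine functions on $\mathbb R^d$. Fix $r$ tests $(\tau_j,f_j,g_j)$, with $r/3$ of each type. We require that they include the three *clock tests* $(\tau,1,\psi_\tau+\psi_{\tau+1})$.

For a sequence $a(t)\in\mathbb R^d$, we say that $t$ has *phase* $\tau$ if $\psi_\tau(a(t))=1$ and the other two $\psi$'s vanish. The sequence is a *run* if every $t$ has a phase, the phase increases by one at each step, and

$$f_j(a(t+1))=g_j(a(t))\,g_j(a(t+1)),\qquad g_j(a(t+2))=0 \tag{13}$$

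whenever $t$ has phase $\tau_j$.

Write an affine function as $f(a)=[1\ \ a^{\mathsf T}]\hat f$, and let $e_0,\dots,e_d$ be the unit vectors of $\mathbb R^{d+1}$. Put $k:=3r+6$ and $n:=k(d+2)+r$.

The system has $n$ state variables, arranged as vectors $\xi_1,\dots,\xi_k\in\mathbb R^{d+1}$ and scalars $\chi_1,\dots,\chi_k,\omega_1,\dots,\omega_r$. Its inputs are $u_0,u_1,u_2$, the $w_j$ and $s_j$ for $1\le j\le r$, and the $\beta_{ic}$ for $1\le i\le d$, $0\le c\le n$. With $+$ denoting the next time instant,

$$\begin{aligned}
\xi_1^+&=e_0u_0+\textstyle\sum_{i,c}e_i\beta_{ic}, & \xi_2^+&=\xi_1+\textstyle\sum_j\hat f_js_j,\\
\xi_3^+&=\xi_2+\textstyle\sum_j\hat g_js_j, & \xi_4^+&=\xi_3+\textstyle\sum_j\hat\psi_{\tau_j}s_j,\\
\xi_l^+&=\xi_{l-1}\quad(l\ge5), & \omega_j^+&=w_j,\\
\chi_1^+&=u_2, & \chi_l^+&=\chi_{l-1}\quad(l\ge2).
\end{aligned} \tag{14}$$

The outputs are $y_1=u_1$, $y_2=u_1+\chi_k$, and all the signals $s_j$ and $\beta_{ic}$. For $4\le l\le k$,

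$$\xi_l(b+l)=\xi_1(b+1)+\sum_j\big[\hat f_js_j(b+1)+\hat g_js_j(b+2)+\hat\psi_{\tau_j}s_j(b+3)\big]. \tag{15}$$

The system is stable and right invertible. The input $u_0$ drives a hidden chain of length $k$, and the $w_j$ drive $r$ chains of length one. We have $\delta=\varphi_1=\varphi_2=k$, and the other $\varphi$'s are zero. Also $\operatorname{sum}\eta-\rho(t,\eta)=\min(\eta_1,\eta_2)$ for $\max\eta<k$. So (5) and (6) hold whatever the tests are.

*Lemma 3:* If there is a $T$-periodic run, then (14) is decoupled with stability by a static feedback of period $T$. Conversely, if a static feedback of period $T$ makes (14) decoupled and nonsingular, whether stable or not, then there is a $T$-periodic run.

*Proof:* For a sequence $a(\cdot)$, write

$$\Theta_j(b):=f_j(a(b))s_j(b+1)+g_j(a(b))s_j(b+2)+\psi_{\tau_j}(a(b))s_j(b+3).$$

We begin with the converse and use the unrestricted spaces. Let $\kappa_j$, $Y_j$, and $\Lambda_j'$ refer to the output $s_j$, and let $\kappa$ be the sum in (4) over all outputs.

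*Step 1: Leading indices.* The difference $y_2-y_1$ vanishes for $k$ steps after rest. So $y_1$ and $y_2$ each contribute at least $k$ to $\kappa$.

Since $\kappa\le n$, for each $i$ one of the $n+1$ outputs $\beta_{ic}$ contributes zero. For every $b$ there is thus a closed-loop trajectory at rest at $b$ whose entire output is a unit pulse in this $\beta_{ic}$ at time $b$. At time $t=b+l$, $1\le l\le k$, its state lies in $V'(t)$ and satisfies

$$\xi_l\in e_i+\mathbb Re_0,\qquad \xi_{l'}=0\quad(l'>l).$$

Fix $t$, and let $R$ be any subspace containing these $kd$ *pulse states*. Consider the functionals $\sum_l\gamma_l^{\mathsf T}\xi_l$ that vanish on $R$. They form a space of dimension at least $\operatorname{codim}R-k-r$.

The *leading index* of a nonzero functional in this space is the least $l$ with $\gamma_l\ne0$. Evaluation at the pulse states shows that $\gamma_l^{\mathsf T}e_0\ne0$ for this $l$. We may therefore normalize $\gamma_l^{\mathsf T}=[1\ \ a^{\mathsf T}]$. The difference of two normalized functionals with the same leading index is zero or has a larger leading index. So the number of leading indices equals the dimension of the space, and

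$$\operatorname{codim}R-k-r\ \le\ \#\{\text{leading indices}\}\ \le\ k. \tag{16}$$

Taking $R=V'(t)$ gives $\kappa\le2k+r$, and therefore $\sum_j\kappa_j\le r$.

*Step 2: Three consecutive relations.* Fix $b$ and put $t=b+k$. Let $R$ consist of the closed-loop states reached at $t$ from rest when the external inputs of $y_1$ and $y_2$ are zero. It contains the pulse states. The surjection $\pi'(t)$ maps it into the summands belonging to the other outputs, so $\operatorname{codim}R\ge2k$.

By (16), at most $r$ indices fail to be leading. The $3r+3$ indices $4,\dots,k$ therefore contain three consecutive leading ones. Write them as $t-b''$, with $b''=b',b'+1,b'+2$, where $b\le b'\le b+3r$.

Take a functional with leading index $t-b''$ and leading coefficient $[1\ \ a^{\mathsf T}]$. Apply it to a trajectory at rest at $b''+1$ whose only nonzero output is $s_j$. By (15),

$$\psi_{\tau_j}(a)s_j(b''+3)+(\cdot)\,s_j(b''+2)+(\cdot)\,s_j(b''+1)=0\quad\text{on }\Lambda_j'(b''+1). \tag{17}$$

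Here the dots stand for constants, and $a$ depends on $b''$ but not on $j$.

*Step 3: Counting.* Suppose that relations (17) hold, for all $j$, at three consecutive times $b',b'+1,b'+2$. Let $n_\tau$ be the number of these times at which $\psi_\tau(a)\ne0$. Since the $\psi_\tau$ sum to one, $n_0+n_1+n_2\ge3$.

The $n_{\tau_j}$ corresponding relations hold on $\Lambda_j'(b'+3)$. They are independent on $Y_j(b'+3)$, because their last nonzero coefficients occur at different times. Thus

$$r\ge\sum_j\kappa_j\ge\frac r3(n_0+n_1+n_2)\ge r.$$

It follows that

$$\kappa=2k+r,\qquad \kappa_j=n_{\tau_j},\qquad n_0+n_1+n_2=3. \tag{18}$$

In particular, these relations define $\Lambda'_j(b'+3)$, which therefore contains $Y_j(b'+6)$. For the times found in Step 2 we have $b'+6\le b+k$. Hence

$$Y_j(b+k)\subset\Lambda_j'(b+1)\quad\text{for all }b\text{ and }j. \tag{19}$$

*Step 4: Exact relations.* By (16) and (18), all indices are leading for $R=V'(b+k)$. The index $k$ gives a vector $a(b)$ such that $[1\ \ a(b)^{\mathsf T}]\xi_k=0$ on $V'(b+k)$. Since $V'$ is $T$-periodic, we can choose $a(\cdot)$ $T$-periodic.

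Take $s_j\in\Lambda_j'(b+1)$ and replace its samples from time $b+k$ on by zeros. By (19), the new signal is still in $\Lambda_j'(b+1)$. The state of its trajectory at time $b+k$ lies in $V'(b+k)$. So (15) gives

$$\Theta_j(b)=0\quad\text{on }\Lambda_j'(b+1),\quad\text{for all }b\text{ and }j. \tag{20}$$

*Step 5: The run.* Relations (20) are of the form (17), so (18) applies to any three consecutive values of $a(\cdot)$. For a clock test, (20) is nontrivial because $f_j=1$. Hence every $n_\tau\ge1$. It follows that every $n_\tau=1$ and every $\kappa_j=1$. Thus each time has a phase, and three consecutive times have different phases.

Let $t$ have phase $\tau_j$. Restrict (20), with $b=t$, to signals that start later. Since $\kappa_j=1$, the space $\Lambda_j'(t+2)$ is defined in $Y_j(t+2)$ by

$$g_j(a(t))s_j(t+2)+s_j(t+3)=0,$$

and $\Lambda_j'(t+3)$ is defined in $Y_j(t+3)$ by $s_j(t+3)=0$. Comparison with (20) for $b=t+1$ and $b=t+2$ yields (13). For the clock tests, (13) says that the phase increases by one. Hence $a(\cdot)$ is a run.

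To prove the direct statement, take a $T$-periodic run. Set each $\beta_{ic}$ equal to its external input. Let $v$ denote the external input of $s_j$, and for $t$ of phase $\tau_j$ put

$$\begin{aligned}
s_j(t)&=\omega_j(t), & w_j(t)&=v(t),\\
s_j(t+1)&=v(t+1), & w_j(t+1)&=\omega_j(t+1)-f_j(a(t))v(t+1),\\
s_j(t+2)&=v(t+2), & w_j(t+2)&=\omega_j(t+2)-g_j(a(t))v(t+2).
\end{aligned}$$

Then $w_j(t+2)=s_j(t+3)$ and $w_j(t+1)=g_j(a(t))s_j(t+2)+s_j(t+3)$. Using (13), we obtain

$$\Theta_j(t)=w_j(t),\quad \Theta_j(t+1)=g_j(a(t+1))w_j(t+1),\quad \Theta_j(t+2)=f_j(a(t+2))w_j(t+2).$$

So the map $v\mapsto s_j$ is injective, and $\Theta_j(b)=\varepsilon_j(b)w_j(b)$ for all $b$, with $T$-periodic coefficients $\varepsilon_j$. Complete the feedback by

$$u_0(t)=v_1(t)-\sum_j\varepsilon_j(t)w_j(t)-\sum_{i,c}a_i(t)\beta_{ic}(t),$$

$$u_1(t)=[1\ \ a(t-k)^{\mathsf T}]\,\xi_k(t),\qquad u_2(t)=v_2(t)-v_1(t).$$

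By (15), $y_1(t)=v_1(t-k)$ and $y_2(t)=v_2(t-k)$. In a free motion, every $\omega_j$ vanishes after three steps, and the two shift registers then empty. The closed loop is therefore stable, nonsingular, and decoupled. □

*Theorem 2:* Let $P(\alpha,\alpha')$ be a real polynomial in $\alpha,\alpha'\in\mathbb R^\nu$. One can construct a stable, right-invertible, time-invariant system that satisfies (5) and (6), has hidden chain lengths $k,1,\dots,1$, and has the following property. A static decoupling feedback of period $T$ exists if and only if $T=3N$ and the recurrence

$$P(\alpha(i),\alpha(i+1))=0,\qquad i\in\mathbb Z, \tag{21}$$

has a real $N$-periodic solution. This holds whether or not closed-loop stability is required. The system has integer entries if $P$ has integer coefficients.

*Proof:* Introduce an auxiliary variable for each multiplication in the evaluation of $P$. The equation $P=0$ becomes a finite system of equations

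$$f(\zeta)=g(\zeta)\,\tilde g(\zeta) \tag{22}$$

with affine $f,g,\tilde g$. Here $\zeta$ comprises $\alpha$, $\alpha'$, and the auxiliary variables.

Let $a=(a_1,a_2,\zeta^0,\zeta^1,\zeta^2)$ contain three copies of $\zeta$. For an affine function $f(\zeta)=f_0+f_1\zeta$, put $f^\tau(a):=f_0\psi_\tau(a)+f_1\zeta^\tau$.

Include the clock tests. For all $\tau'\ne\tau$, include the tests $(\tau-1,f,0)$ with $f$ ranging over the coordinates of $\zeta^{\tau'}$. These say that only the copy $\zeta^\tau$ can be nonzero at a time $t$ of phase $\tau$. Call its value $\zeta(t)$. Then $f^\tau(a(t))$ equals $f(\zeta(t))$ at phase $\tau$ and vanishes at the other phases.

A further test $(\tau,f^{\tau+1},g^\tau+\tilde g^{\tau+1})$ now imposes exactly

$$f(\zeta(t+1))=g(\zeta(t))\,\tilde g(\zeta(t+1))\quad\text{for }t\text{ of phase }\tau. \tag{23}$$

With $\tilde g=1$, it can copy any coordinate. Use tests of this kind to impose:

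- $\zeta(t+1)=\zeta(t)$ at phases 0 and 1;
- all the equations (22) at phase 0;
- equality of the $\alpha$-part of $\zeta(t+1)$ and the $\alpha'$-part of $\zeta(t)$ at phase 2.

Finally, add trivial tests $(\tau,0,0)$ until the three types are equally numerous.

A run advances by one step of (21) in every three time steps, and every solution of (21) yields a run. So a $T$-periodic run exists exactly when $T=3N$ and (21) has an $N$-periodic solution. Lemma 3 completes the proof. □

*Corollary 1:* Let $S$ be a recursively enumerable set of nonnegative integers. There is a stable, right-invertible, time-invariant system with integer entries, in which one entry of $B$ is a parameter $\theta\in\mathbb N$, that admits a static decoupling feedback of some period exactly when $\theta\in S$. Hence the existence of such a feedback is undecidable, even for suitable fixed dimensions. For undecidable $S$, the least period has no computable bound in terms of $\theta$.

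*Proof:* By the Davis–Putnam–Robinson–Matiyasevich theorem [16], there is an integer polynomial $Q$ such that $\theta\in S$ exactly when $Q(\theta,\alpha)=0$ for some $\alpha\in\mathbb N^\nu$. With $e_i$ now the unit vectors of $\mathbb R^\nu$, take

$$P(\alpha,\alpha'):=\big(Q(\theta,\alpha)^2+\|\alpha'\|^2\big)\prod_{i=1}^\nu\|\alpha'-\alpha-e_i\|^2.$$

A step of (21) either raises one coordinate by one, or returns to the origin from a zero of $Q(\theta,\cdot)$. An $N$-periodic solution must contain a return. It therefore lies in $\mathbb N^\nu$ and visits a zero whose coordinates sum to less than $N$. Conversely, each zero in $\mathbb N^\nu$ gives a periodic solution. A computable bound on the period would reduce membership in $S$ to a finite search.

To confine $\theta$ to one entry, treat it as an additional coordinate of $\zeta$. Fix its value by one test (23) of type 0, with $g=\theta$ and $\tilde g=1$. The parameter then occurs in (14) only through the vector $\theta\hat\psi_0+\hat\psi_1$ of this test, and $\hat\psi_0$ is a unit vector. □

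## VIII. Examples

All the systems below are time invariant, so they can be regarded as periodic with any period.

*Example 1:* Consider, with period 2,

$$x_1^+=u_2,\qquad x_2^+=u_3,\qquad y_1=u_1,\qquad y_2=u_1+x_1.$$

Here $\ell=1$ and $\delta=\varphi_1=\varphi_2=\sigma(t,1)=1$, so (5) holds. Indeed, the feedback $u_1=x_2$, $u_2=v_2-v_1$, $u_3=v_1$ gives a stable loop with $y(t)=v(t-1)$.

In the notation of [11], the lists are $\delta_i=(0,1)$, $\varphi_i=(1,1)$, and $\sigma_i=(1)$ for $i=1,2$. Theorem 2 of [11] requires lists $\varepsilon_i$ of multiples of the period with $\delta_i+\varepsilon_i\ge\varphi_i$ and $\operatorname{sum}\varepsilon_i\le\operatorname{sum}\sigma_i=1$. No such lists exist, so that condition is not necessary. □

*Example 2:* Apply Theorem 2 to $P=\alpha^2-\theta$, with $\theta$ confined to one entry as in Corollary 1. For $\theta=\sqrt2$, the system can be decoupled by static feedback of period 3. For $\theta=-\sqrt2$, no period works.

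The two systems have the same transfer function and the same chain lengths. They are also conjugate over $\mathbb Q$. So every matrix formed from their entries by rational operations over $\mathbb Q$ has the same rank for both. The criterion of [11] therefore cannot be repaired using such data alone. □

*Example 3:* The memory in Theorem 1(b) cannot be reduced. For $\ell\ge2$, let

$$y_1(t)=u_1(t),\qquad y_2(t)=u_1(t)+u_2(t-\ell),\qquad y_3(t)=u_3(t),$$

and add the chain $\xi_1^+=u_4$, $\xi_2^+=\xi_1+u_3$, $\xi_l^+=\xi_{l-1}$ for $3\le l\le\ell$. Then $\delta=\varphi_1=\varphi_2=\ell$, $\varphi_3=0$, and $\sigma(t,k)=k$ for $k\le\ell$. Condition (5) holds with equality, and (6) holds as for (14).

Suppose a solution has memory at most $\ell-2$. By (4) and (7), $\kappa_3=0$ and $V'(t)\cap Z(t)=0$. So a unit pulse in $y_3$ at time 0 is a closed-loop output from rest at 0. At time $\ell-1$, the state of this trajectory lies in $V'$. It also lies in $Z$, because the stored outputs and the delayed values of $u_2$ are zero. But $\xi_\ell(\ell-1)=1$, a contradiction.

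Now delay every output by $\ell-2$ steps. The new system has the same $\ell$, and $M_j=0$ for $j<\ell-2$. It has a solution of memory one, so it satisfies (5) and (6). It has no static solution. Hence the hypothesis of Theorem 1(c) cannot be weakened to $j<\ell-2$. □

*Example 4:* The bound on the period cannot be reduced either. Take $\ell$ copies of

$$y_1(t)=u_1(t),\qquad y_2(t)=u_1(t)+u_2(t)-2u_2(t-1).$$

Delay all outputs by $\ell-1$ steps, and add a separate unobserved chain of $\ell$ delays with its own input.

The space $\Lambda(t)$ consists of the signals in $Y(t+\ell-1)$ for which $\sum_s2^{-s}(y_2-y_1)(s)=0$ in each copy. Thus $\varphi_i=\ell$, $\delta=2\ell^2-\ell$, $\sigma(t,\ell)=\ell$, and $\rho(t,\eta)\ge\operatorname{sum}\eta$. By Theorem 1(c), static decoupling is possible with every period $T\ge\ell$.

Conversely, take a static solution of period $T$, and evaluate the lifted transfer functions at $\lambda=2^{-T}$. That of the system has a kernel of dimension $T+\ell$. Each closed-loop channel satisfies $\sum_s2^{-s}y_i(s)=0$, so the closed-loop kernel has dimension at least $2\ell$.

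The lifted map from $v$ to $u$ is finite at this point because the closed loop is stable. It is injective there because $Gv=u-Fx$, the system is stable, and each $G(t)$ is injective by nonsingularity. Hence $2\ell\le T+\ell$. This time-invariant system can therefore be decoupled with stability by static feedback of period $T$ if and only if $T\ge\ell$. □

## References

[1] B. S. Morgan, "The synthesis of linear multivariable systems by state-variable feedback," *IEEE Trans. Autom. Control*, vol. 9, pp. 405–411, 1964.

[2] P. L. Falb and W. A. Wolovich, "Decoupling in the design and synthesis of multivariable control systems," *IEEE Trans. Autom. Control*, vol. 12, pp. 651–659, 1967.

[3] C. Commault, J. Descusse, J. M. Dion, J. F. Lafay, and M. Malabre, "New decoupling invariants: The essential orders," *Int. J. Control*, vol. 44, pp. 689–700, 1986.

[4] J. Descusse, J. F. Lafay, and M. Malabre, "Solution to Morgan's problem," *IEEE Trans. Autom. Control*, vol. 33, pp. 732–739, 1988.

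[5] A. Herrera and J. F. Lafay, "New results about Morgan's problem," *IEEE Trans. Autom. Control*, vol. 38, 1993.

[6] J. Ruiz, P. Zagalak, and V. Eldem, "On the Morgan problem with stability," *Kybernetika*, vol. 32, pp. 425–441, 1996.

[7] V. Kučera, "Diagonal decoupling of linear systems by static-state feedback," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[8] V. Kučera, "Decoupling with stability of linear systems by static-state feedback," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[9] D. Vafiadis, "A matrix pencil approach to the Morgan's problem," arXiv:2401.07157, 2024.

[10] O. M. Grasselli and S. Longhi, "Block decoupling with stability of linear periodic systems," *J. Math. Syst. Estim. Control*, vol. 3, 1993.

[11] V. Kučera, "Decoupling periodic systems: An algebraic approach," *IEEE Trans. Autom. Control*, 2025; arXiv:2505.23616.

[12] B. D. O. Anderson and J. B. Moore, "Time-varying feedback laws for decentralized control," *IEEE Trans. Autom. Control*, vol. 26, pp. 1133–1139, 1981.

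[13] A. S. Morse, "Structural invariants of linear multivariable systems," *SIAM J. Control*, vol. 11, pp. 446–465, 1973.

[14] S. Bittanti and P. Colaneri, *Periodic Systems: Filtering and Control*. London: Springer, 2009.

[15] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, vol. 13, pp. 83–89, 1942.

[16] Yu. V. Matiyasevich, *Hilbert's Tenth Problem*. Cambridge, MA: MIT Press, 1993.
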